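\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\Tk}{\operatorname{Tk}}
\newcommand{\pcode}{\mathbf P_{\mathbf{Code}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Covering Relations among Combinatorial Neural Codes:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A combinatorial neural code is a family of subsets of $[n]=\{1,\dots,n\}$, assumed here to contain the empty set. Surjective morphisms order the isomorphism classes of codes, giving a poset $\pcode$ that is used to study convexity. Jeffs and Trang proved that the codes covering a given code in $\pcode$ are, up to isomorphism, those obtained from its isolated subsets by four explicit constructions. We give a short, self-contained proof of this theorem. A minimal choice of trunk shows that every cover arises by adding one neuron, and an exact formula counts the trunks that an added neuron creates. The four constructions describe the case in which this count is one.
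\end{abstract}

\section{Introduction}
\label{sec:intro}

The place cells found by \citet{od71} in the rat hippocampus each respond to a region of the animal's surroundings. Recording which cells are active together gives a finite set system, and one would like to know what this system reveals about the regions \citep{civy13}.

\begin{definition}[Neural codes]
A \textbf{(combinatorial neural) code} is a family $\cC\subseteq 2^{[n]}$ with $\emptyset\in\cC$. Its members are \textbf{codewords}, and the elements of $[n]$ are \textbf{neurons}.
\end{definition}

A code is \emph{convex} if it equals $\{\{i\mid x\in U_i\}\mid x\in\mathbb R^d\}$ for some $d$ and some convex open sets $U_1,\dots,U_n\subseteq\mathbb R^d$. \citet{jeffs20,jeffs21} arranged codes in a poset $\pcode$ in which convexity is inherited downward. \citet{klr23} showed that a code has a realization by convex polytopes exactly when it lies below the code of a representable oriented matroid. It is therefore natural to ask what lies above a given code. \citet[Theorem~21]{jt25} found all the codes that lie immediately above it, and their result is Theorem~\ref{thm:main} below. Covering relations have also been studied from above by \citet{jeffs19}, and in connection with Boolean matrix factorization by \citet{gks26}.

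The proof of Jeffs and Trang is the only earlier one we know. It first classifies the codes covered by a given code, using redundant neurons and a factorization lemma for morphisms. It then inverts this classification for intersection-complete codes, extends morphisms to intersection-completions, and returns to arbitrary codes through four cases in each direction.

Our proof needs no classification of lower covers, no factorization lemma, no extension of morphisms, and no separate treatment of intersection-complete codes. To add a neuron to a code $\cD$, write $\cD=\cA\cup\cB$, and let the neuron fire on the codewords in $\cA$ and stay silent on those in $\cB$. Codewords in both families are duplicated. We show that every cover of $\cD$ has this form up to isomorphism, and that the number of nonempty trunks grows by
\[
|\widehat\cA\cap\Delta(\cB)|,
\]
where $\widehat\cA$ consists of the intersections of members of $\cA$, and $\Delta(\cB)$ of the subsets of members of $\cB$. We get a cover exactly when these two families share a single set $\mu$. The isolated subset is then $\widehat\cA$, and the four constructions record whether $\mu\in\cA$ and whether $\mu\in\cB$.

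The tools have precedents. Ranking codes by their number of trunks is due to \citet[Section~3]{jeffs19}. The minimal choice in Lemma~\ref{lem:one-neuron} is the standard way to enlarge a finite closure system by one set; see \citet{cm03} for the lattice of closure systems. Lemma~\ref{lem:count} is a form of the count, familiar in formal concept analysis, of the concepts created by inserting one object or attribute \citep{gma95,kriegel14,kkt17}. Our contribution is to express this count through $\cA$ and $\cB$ and to read the classification off it. Everything we use is proved below.

Section~\ref{sec:poset} sets up $\pcode$, and Section~\ref{sec:up} proves the theorem. Appendix~\ref{sec:complete}, which the proof does not use, recovers two intermediate theorems of Jeffs and Trang as corollaries.

\section{Trunks and the Poset of Neural Codes}
\label{sec:poset}

We follow the conventions of \citet{jt25}. For any family $\cA\subseteq2^{[n]}$, the \textbf{intersection-completion} $\widehat\cA$ is the set of intersections of nonempty subfamilies of $\cA$, and $\cA$ is \textbf{intersection-complete} if $\widehat\cA=\cA$. We write $\Delta(\cA)$ for the family of sets contained in some member of $\cA$.

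\begin{definition}[Trunks]
The \textbf{trunks} of a code $\cC\subseteq2^{[n]}$ are the sets $\Tk_\cC(\sigma)=\{c\in\cC\mid\sigma\subseteq c\}$ with $\sigma\subseteq[n]$. Those other than $\varnothing$ and $\cC$ are \textbf{proper}. We write $t(\cC)$ for the number of nonempty trunks.
\end{definition}

Trunks are closed under intersection, since $\Tk_\cC(\sigma)\cap\Tk_\cC(\tau)=\Tk_\cC(\sigma\cup\tau)$. Every nonempty trunk $T$ equals $\Tk_\cC(\bigcap T)$, and every $\sigma\in\widehat\cC$ equals $\bigcap\Tk_\cC(\sigma)$. This well-known bijection between nonempty trunks and $\widehat\cC$ gives
\begin{equation}\label{eq:t}
t(\cC)=|\widehat\cC|.
\end{equation}

\begin{definition}[Morphisms and the poset $\pcode$]
A map of codes $f:\cC\to\cD$ is a \textbf{morphism} if it pulls proper trunks back to proper trunks. It is an \textbf{isomorphism} if it also has an inverse that is a morphism. Write $\cD\le\cC$ if some morphism $\cC\to\cD$ is surjective, and $\cD<\cC$ if moreover $\cD\not\cong\cC$. The isomorphism classes, ordered by $\le$, form $\pcode$. We say that $\cC$ \textbf{covers} $\cD$ if $\cD<\cC$ and no code $\cE$ satisfies $\cD<\cE<\cC$.
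\end{definition}

Since $\emptyset$ is the only codeword lying in no proper trunk, every morphism sends $\emptyset$ to $\emptyset$. Under a surjection, nonempty proper subsets have nonempty proper preimages. So a surjection is a morphism exactly when the preimage of every nonempty trunk is a trunk.

Given a surjective morphism $f:\cC\to\cD$, call a nonempty trunk of $\cC$ \textbf{old} if it is the preimage of a trunk of $\cD$, and \textbf{new} otherwise. Distinct subsets of $\cD$ have distinct preimages, so there are exactly $t(\cD)$ old trunks. The next lemma is essentially \citet[Propositions~3.15 and~3.16]{jeffs19}. It also shows that $\le$ is antisymmetric on isomorphism classes.

\begin{lemma}\label{lem:strict}
A surjective morphism $f:\cC\to\cD$ with no new trunk is an isomorphism. Hence $\cD<\cC$ implies $t(\cD)<t(\cC)$.
\end{lemma}
\begin{proof}
Suppose $f(c)=f(c')$. The trunk $\Tk_\cC(c)$ is a preimage and contains $c$, so it contains $c'$. Thus $c\subseteq c'$, and $c=c'$ by symmetry. So $f$ is a bijection. Every nonempty trunk of $\cC$ is old, so its image is a trunk, and $f^{-1}$ is a morphism.
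\end{proof}

\section{Upward Covers in $\pcode$}
\label{sec:up}

Fix a code $\cD\subseteq2^{[n]}$ and a further neuron $\alpha=n+1$. For $\cA\subseteq2^{[n]}$, let $(\cA)_\alpha=\{a\cup\{\alpha\}\mid a\in\cA\}$.

\begin{definition}[Extensions]
An \textbf{extension} of $\cD$ is a code $\cE=(\cA)_\alpha\cup\cB$ with $\cA\cup\cB=\cD$. The families $\cA$ and $\cB$ may overlap.
\end{definition}

Deleting $\alpha$ maps $\cE$ onto $\cD$ and pulls $\Tk_\cD(\sigma)$ back to $\Tk_\cE(\sigma)$, so $\cD\le\cE$. We first show that all covers are found among the extensions.

\begin{lemma}\label{lem:one-neuron}
A code $\cC$ covers $\cD$ if and only if it is isomorphic to an extension $\cE$ of $\cD$ with $t(\cE)=t(\cD)+1$.
\end{lemma}
\begin{proof}
Such an extension covers $\cD$, because $t$ is strictly increasing by Lemma~\ref{lem:strict}.

Conversely, let $\cC$ cover $\cD$, and let $f:\cC\to\cD$ be a surjective morphism. By Lemma~\ref{lem:strict} there is a new trunk. Choose one, $T$, that is minimal under inclusion, and define
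\[
g(c)=\begin{cases}f(c)\cup\{\alpha\}&\text{if }c\in T,\\ f(c)&\text{if }c\notin T.\end{cases}
\]
The trunk $\cC$ is old, so $T$ is proper and $g(\emptyset)=\emptyset$. Thus $\cE=g(\cC)$ is an extension of $\cD$. For $\sigma\subseteq[n]$ we have
\[
g^{-1}(\Tk_\cE(\sigma))=f^{-1}(\Tk_\cD(\sigma)),\qquad
g^{-1}(\Tk_\cE(\sigma\cup\{\alpha\}))=T\cap f^{-1}(\Tk_\cD(\sigma)).
\]
The nonempty sets of the first kind are the old trunks. A nonempty set of the second kind is a trunk inside $T$, so by minimality it is old or equal to $T$, and $\sigma=\emptyset$ gives $T$. The nonempty trunks of $\cE$ therefore pull back to exactly the old trunks and $T$. It follows that $g:\cC\to\cE$ is a surjective morphism and that $t(\cE)=t(\cD)+1$. Now $\cD<\cE\le\cC$, which forces $\cE\cong\cC$.
\end{proof}

Next we count the trunks of an arbitrary extension.

\begin{lemma}\label{lem:count}
Every extension $\cE=(\cA)_\alpha\cup\cB$ of $\cD$ satisfies $t(\cE)=t(\cD)+|\widehat\cA\cap\Delta(\cB)|$.
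\end{lemma}
\begin{proof}
Deleting $\alpha$ commutes with intersections, so it maps $\widehat\cE$ onto $\widehat\cD$. By \eqref{eq:t}, the difference $t(\cE)-t(\cD)$ is then the number of $\tau\subseteq[n]$ for which both $\tau$ and $\tau\cup\{\alpha\}$ lie in $\widehat\cE$. An intersection contains $\alpha$ exactly when all its terms do, so $\tau\cup\{\alpha\}\in\widehat\cE$ if and only if $\tau\in\widehat\cA$. For such $\tau$, we have $\tau\in\widehat\cE$ if and only if $\tau\in\Delta(\cB)$. Indeed, an intersection avoiding $\alpha$ has a term in $\cB$, and conversely $\tau\subseteq b\in\cB$ gives $\tau=(\tau\cup\{\alpha\})\cap b$.
\end{proof}

We now recall the constructions of \citet[Definitions~17 and~18]{jt25}.

\begin{definition}[Isolated subsets and covering codes]\label{def:types}
Let $\cI\subseteq\widehat\cD$ be nonempty and intersection-complete, with least element $\mu=\bigcap\cI$. It is \textbf{isolated} if every member of $\widehat\cD$ that contains a member of $\cI\setminus\{\mu\}$ belongs to $\cI$. A \textbf{covering code} for $\cD$ is a code built from an isolated subset by a row of Table~\ref{tab:types} whose conditions hold.
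\end{definition}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|l|l|}
\hline
\textbf{Type}&\textbf{Conditions}&\textbf{Construction}\\\hline
1&$\mu\in\cD$&$(\cD\cap\cI)_\alpha\cup(\cD\setminus\cI)\cup\{\mu\}$\\\hline
2&$\mu\in\cD$, \ $\Tk_\cD(\mu)\setminus\cI\ne\varnothing$&$(\cD\cap\cI)_\alpha\cup(\cD\setminus\cI)$\\\hline
3&$\mu\in\cD$, \ $\mu=\bigcap((\cD\cap\cI)\setminus\{\mu\})$&$((\cD\cap\cI)\setminus\{\mu\})_\alpha\cup(\cD\setminus\cI)\cup\{\mu\}$\\\hline
4&$\mu\notin\cD$, \ $\mu=\bigcap((\cD\cap\cI)\setminus\{\mu\})$, \ $\Tk_\cD(\mu)\setminus\cI\ne\varnothing$&$(\cD\cap\cI)_\alpha\cup(\cD\setminus\cI)$\\\hline
\end{tabular}
\caption{The four constructions. Intersections are of nonempty families; see Remark~\ref{rem:degenerate}.}
\label{tab:types}
\end{table}

\begin{theorem}[\citealp{jt25}]\label{thm:main}
For any codes $\cC$ and $\cD$, these statements are equivalent:
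\begin{itemize}
\item[(i)] $\cC$ covers $\cD$ in $\pcode$;
\item[(ii)] $\cC$ is isomorphic to a covering code for $\cD$ in the sense of Definition~\ref{def:types}.
\end{itemize}
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:one-neuron} and~\ref{lem:count}, it suffices to show that the covering codes are exactly the extensions with $|\widehat\cA\cap\Delta(\cB)|=1$.

We first restate the table. Each row has the form $(\cA)_\alpha\cup\cB$, where $\cA\cup\cB=\cD$ and
\begin{equation}\label{eq:shape}
\cA\setminus\{\mu\}=(\cD\cap\cI)\setminus\{\mu\},\qquad \cB\setminus\{\mu\}=\cD\setminus\cI.
\end{equation}
These equations leave only the position of $\mu$ open. If $\mu\in\cD$, it lies in both families (Type~1), in $\cA$ only (Type~2), or in $\cB$ only (Type~3). If $\mu\notin\cD$, it lies in neither (Type~4). The rows with $\mu\notin\cA$ require $\mu=\bigcap\cA$, and the rows with $\mu\notin\cB$ require a member of $\cB$ to contain $\mu$. Since all members of $\cA$ contain $\mu$, these requirements amount in every row to
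\begin{equation}\label{eq:mu}
\mu\in\widehat\cA\cap\Delta(\cB).
\end{equation}
So the covering codes are the extensions that satisfy \eqref{eq:shape} and \eqref{eq:mu} for some isolated subset $\cI$ with least element $\mu$.

Take such an extension. Since $\cA\subseteq\cI$ and $\cI$ is intersection-complete, $\widehat\cA\subseteq\cI$. Each member of $\cB$ equals $\mu$ or lies outside the isolated set $\cI$, so it contains no member of $\cI\setminus\{\mu\}$. Together with \eqref{eq:mu}, this gives $\widehat\cA\cap\Delta(\cB)=\{\mu\}$.

Conversely, take an extension with $\widehat\cA\cap\Delta(\cB)=\{\mu\}$, so that \eqref{eq:mu} holds, and put $\cI=\widehat\cA\subseteq\widehat\cD$. The least element of $\cI$ is a subset of $\mu$, so it lies in $\Delta(\cB)$ and must be $\mu$. Suppose $\sigma\in\widehat\cD$ contains some $\tau\in\cI\setminus\{\mu\}$. As $\tau\notin\Delta(\cB)$, every codeword of $\cD$ containing $\sigma$ lies in $\cA$, and so their intersection $\sigma$ lies in $\cI$. Thus $\cI$ is isolated. Finally, \eqref{eq:shape} follows from $\cA\cup\cB=\cD$, $\cA\subseteq\cI$ and $\cB\cap\cI\subseteq\{\mu\}$.
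\end{proof}

\begin{example}
Write $12$ for $\{1,2\}$, and so on. Split $\cD=\{\emptyset,12,13,14\}$ into $\cA=\{12,13\}$ and $\cB=\{\emptyset,14\}$. The families $\widehat\cA=\{1,12,13\}$ and $\Delta(\cB)=\{\emptyset,1,4,14\}$ share only $\mu=1$. Hence $\{\emptyset,12\alpha,13\alpha,14\}$ covers $\cD$, and it has Type~4. Adding the codeword $1$ to both families, to $\cA$ only, or to $\cB$ only gives covers of $\{\emptyset,1,12,13,14\}$ of Types~1, 2 and~3.
\end{example}

\begin{remark}\label{rem:degenerate}
Two degenerate cases of the table are left implicit by \citet{jt25}. First, the empty intersection must not be read as $[n]$. Otherwise Type~3, applied to $\cD=\{\emptyset,[n]\}$ and $\cI=\{[n]\}$, would return $\cD$ itself.

Second, Type~2 with $\mu=\emptyset$ is the one case in which the construction omits $\emptyset$ and so is not a code. Admitting these families would not change statement (ii), because none is isomorphic to a code. Such a family contains $\{\alpha\}$ and a set avoiding $\alpha$, so each of its members has a proper trunk and lies in it, whereas the empty codeword of a code lies in no proper trunk.
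\end{remark}

\begin{thebibliography}{99}

\bibitem[Caspard and Monjardet(2003)]{cm03}
N. Caspard and B. Monjardet. The lattices of closure systems, closure operators, and implicational systems on a finite set: a survey. \emph{Discrete Applied Mathematics}, 127:241--269, 2003.

\bibitem[Curto et~al.(2013)]{civy13}
C. Curto, V. Itskov, A. Veliz-Cuba, and N. Youngs. The neural ring: an algebraic tool for analyzing the intrinsic structure of neural codes. \emph{Bulletin of Mathematical Biology}, 75(9):1571--1611, 2013.

\bibitem[Geraci et~al.(2026)]{gks26}
J. Geraci, A. B. Kunin, and A. Seceleanu. Adjoints of morphisms of neural codes. arXiv:2603.10837, 2026.

\bibitem[Godin et~al.(1995)]{gma95}
R. Godin, R. Missaoui, and H. Alaoui. Incremental concept formation algorithms based on Galois (concept) lattices. \emph{Computational Intelligence}, 11(2):246--267, 1995.

\bibitem[Jeffs(2019)]{jeffs19}
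R. A. Jeffs. Sunflowers of convex open sets. \emph{Advances in Applied Mathematics}, 111:101935, 2019.

\bibitem[Jeffs(2020)]{jeffs20}
R. A. Jeffs. Morphisms of neural codes. \emph{SIAM Journal on Applied Algebra and Geometry}, 4:99--122, 2020.

\bibitem[Jeffs(2021)]{jeffs21}
R. A. Jeffs. \emph{Morphisms, Minors, and Minimal Obstructions to Convexity of Neural Codes}. PhD thesis, University of Washington, 2021.

\bibitem[Jeffs and Trang(2025)]{jt25}
R. A. Jeffs and T.-T. Trang. Covering relations in the poset of combinatorial neural codes. arXiv:2512.04241, 2025. Also in \emph{Proceedings of Machine Learning Research}, 282:225--242, 2026. Statement numbers refer to the arXiv version.

\bibitem[Kriegel(2014)]{kriegel14}
F. Kriegel. Incremental computation of concept diagrams. 2014. Available as arXiv:1903.02593.

\bibitem[Kunin et~al.(2023)]{klr23}
A. B. Kunin, C. Lienkaemper, and Z. Rosen. Oriented matroids and combinatorial neural codes. \emph{Combinatorial Theory}, 3(1), \#14, 2023.

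\bibitem[Kwuida et~al.(2017)]{kkt17}
L. Kwuida, R. Kuitch\'e, and R. Temgoua. On the size of $\exists$-generalized concepts. arXiv:1709.08060, 2017.

\bibitem[O'Keefe and Dostrovsky(1971)]{od71}
J. O'Keefe and J. Dostrovsky. The hippocampus as a spatial map. Preliminary evidence from unit activity in the freely-moving rat. \emph{Brain Research}, 34:171--175, 1971.

\end{thebibliography}

\appendix

\section{Consequences for intersection-complete codes}
\label{sec:complete}

The two statements below are Theorems~19 and~40 of \citet{jt25}, where they are steps toward Theorem~\ref{thm:main}. Here they follow from Section~\ref{sec:up}. For an isolated subset $\cI\subseteq\widehat\cD$ with least element $\mu$, put
\[
\widehat\cD_{[\cI]}=(\cI)_\alpha\cup(\widehat\cD\setminus\cI)\cup\{\mu\}.
\]

\begin{corollary}\label{cor:completion}
If $\cE$ is a covering code for $\cD$ built from $\cI$, then $\widehat\cE=\widehat\cD_{[\cI]}$.
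\end{corollary}
\begin{proof}
Write $\cE=(\cA)_\alpha\cup\cB$. We saw that $\widehat\cA\subseteq\cI$ and $\widehat\cA\cap\Delta(\cB)=\{\mu\}$, and that no member of $\cB$ contains any $\tau\in\cI\setminus\{\mu\}$. Each such $\tau$ is therefore an intersection of members of $\cA$, so $\widehat\cA=\cI$. By the proof of Lemma~\ref{lem:count}, the fiber of $\widehat\cE\to\widehat\cD$ over $\tau$ consists of $\tau$ if $\tau\notin\cI$, of $\tau\cup\{\alpha\}$ if $\tau\in\cI\setminus\{\mu\}$, and of both if $\tau=\mu$.
\end{proof}

\begin{corollary}
For intersection-complete codes $\cC$ and $\cD$, the code $\cC$ covers $\cD$ if and only if $\cC\cong\widehat\cD_{[\cI]}$ for some isolated subset $\cI\subseteq\cD$.
\end{corollary}
\begin{proof}
Since $\widehat\cD=\cD$, the code $\widehat\cD_{[\cI]}$ has Type~1 and so covers $\cD$. Conversely, if $\cC$ covers $\cD$, then $\cC$ is isomorphic to a covering code $\cE$. By \eqref{eq:t}, $|\cE|=|\cC|=t(\cC)=t(\cE)=|\widehat\cE|$. Hence $\cE=\widehat\cE$, and Corollary~\ref{cor:completion} applies.
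\end{proof}

\end{document}
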